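# Proximal Online Gradient is Not Always Optimum for Dynamic Regret: The Exact Constant on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Qiu and Liu showed that proximal online gradient (POG) has optimal dynamic regret, up to a constant factor, against reference sequences with $\sum_t t^\beta\|y_{t+1}-y_t\|\le D_\beta$. We determine that factor on every compact convex domain. Whenever the minimax regret lies strictly between the orders $\sqrt T$ and $T$, it equals
$$(1+o(1))\sqrt{2\kappa\, G D_\beta T^{1-\beta}/(1-\beta)}.$$
Here $G$ bounds the squared gradient norms, and $\kappa$ is an invariant of the domain defined through the Wasserstein distance. For the best learning rate sequence, POG satisfies the same formula with the circumradius $r$ in place of $\kappa$, and no fixed smooth mirror map does better. We prove that $r-\kappa$ is within an absolute factor of $r-\Delta/2$, where $\Delta$ is the diameter. Thus POG is strictly suboptimal exactly when $r>\Delta/2$. On a high-dimensional simplex it loses more than 8%, and one-dimensional lower bounds are not tight there either.

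## 1 Introduction

In online learning, a learner picks $x_t$ from a convex set $\mathcal X$ and then pays $f_t(x_t)$. Static regret compares its total loss with that of one fixed point. Dynamic regret, introduced by Zinkevich [2], lets the reference point move. Zhao, Qiu and Liu [1] studied composite losses $f_t=F_t+H$ and a budget that charges more for late movement:
$$\mathcal R_T^A:=\sum_{t=1}^T f_t(x_t)-\min_{\{y_t\}\in\mathcal L^T_{D_\beta}}\sum_{t=1}^T f_t(y_t),$$
$$\mathcal L^T_{D_\beta}:=\Big\{\{y_t\}_{t=1}^T\subset\mathcal X:\ \sum_{t=1}^{T-1}t^\beta\|y_{t+1}-y_t\|\le D_\beta\Big\}.$$
For $0\le\beta<1$ they obtained the order $\sqrt{D_\beta T^{1-\beta}}+\sqrt T$, both as an upper bound for POG and as a lower bound for all algorithms. Only the constant can still be improved, which leaves three questions.

- What is the exact cost of following the dynamics on a given domain?
- Does POG pay exactly this cost, or can another algorithm beat it?
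- Is the hardest instance always one-dimensional?

Let $S_T=\sum_{t\le T}t^{-\beta}$, and call $c$ the *coefficient* of a bound $(1+o(1))\sqrt{2cGD_\beta S_T}$. We show that the minimax coefficient is an invariant $\kappa$ of the domain, and that the coefficient of POG is the circumradius $r$. Our main result compares them. In every dimension,
$$\frac1{400}\Big(r-\frac\Delta2\Big)\ \le\ r-\kappa\ \le\ r-\frac\Delta2 .$$

The case $r=\Delta/2$, which includes centrally symmetric domains, is the easy one: a diameter is already a worst instance. On every other domain, POG can be beaten. If the domain has two diameters with different midpoints, we also show that $\kappa>\Delta/2$. Then neither the usual algorithm nor a one-dimensional adversary is optimal.

## 2 Related work

### 2.1 Static regret

Abernethy et al. [4] found the exact minimax static regret on Euclidean balls of dimension at least three. Meunier and Hendrickx [5] proved that online gradient is exactly optimal among projected span methods when the adversary chooses the domain and the initial point. We fix the domain, allow all algorithms, and let the reference move.

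### 2.2 Dynamic regret

Mirror descent bounds for moving references appear in [6, 7]. The upper bound in [1] has coefficient at best $\Delta$, and its lower bound has an unspecified constant. For $\beta=0$, Zhang, Lu and Zhou [3] proved a lower bound on balls with coefficient $\Delta/8$. Their analysis of online gradient gives coefficient $r$ once the origin is placed at the circumcenter. Theorem 3(b) below is therefore essentially known.

Later work adapts to all segmentations [8], relates dynamic to static regret [9], and shows that domain geometry affects whether interval regret controls dynamic regret [10]. These results concern orders of growth. We know of no earlier algorithm with coefficient below $r$, and no earlier lower bound with coefficient above $\Delta/2$.

### 2.3 Potentials and work functions

Obtaining a convex function as an extremum over martingales goes back to Burkholder and to Pisier [11], and was used in online learning in [12, 13]. Lemma 1 adds a transport cost to this idea. Lemma 2 uses exit times of random walks, as in the Skorokhod embedding. Regularized work functions were used for metrical task systems in [14]. The two easy cases in the proof of Theorem 2 follow standard examples of badly tuned rates [15].

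## 3 Notations and Assumptions

### 3.1 Notations

- $\|\cdot\|$ is the Euclidean norm, $D=D_\beta$, and $S_T=\sum_{t\le T}t^{-\beta}\sim T^{1-\beta}/(1-\beta)$.
- $\Delta$ is the diameter of $\mathcal X$. A segment in $\mathcal X$ of length $\Delta$ is also called a diameter.
- $r$ is the radius of the smallest ball containing $\mathcal X$. Its center, the circumcenter, is a convex combination of points of $\mathcal X$ on the boundary of that ball. By Jung's theorem [16], $\Delta/2\le r<\Delta/\sqrt2$.
- $\mathcal P$ is the set of Borel probability measures on $\mathcal X$. We write $\bar\mu$ for the mean of $\mu$ and $\delta_x$ for a point mass.
- $W(\mu,\nu)$ is the minimum of $\mathbb E\|y-z\|$ over couplings of $y\sim\mu$ and $z\sim\nu$. The space $(\mathcal P,W)$ is compact, and finitely supported measures are dense in it.

**Definition 1.** A function $\Phi:\mathcal P\to\mathbb R$ is an *$L$-potential* if

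- (P1) $\Phi(\mu)-\frac12\|\bar\mu\|^2$ is convex under mixtures of measures, and
- (P2) $|\Phi(\mu)-\Phi(\nu)|\le L\,W(\mu,\nu)$ for all $\mu,\nu$.

Let $\kappa=\kappa(\mathcal X)$ be the least $L$ for which an $L$-potential exists.

If $c$ is the circumcenter, then $\frac12\|\bar\mu-c\|^2$ is an $r$-potential, so $\kappa\le r$. The least $L$ is attained, by the Arzelà–Ascoli theorem.

### 3.2 Assumptions

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with $\Delta>0$. The function $H:\mathcal X\to\mathbb R$ is closed, convex and known to the learner. Each $F_t:\mathbb R^d\to\mathbb R$ is convex and $\sqrt G$-Lipschitz. Finally, $0\le\beta<1$.

**Assumption 2** (for asymptotic statements). $\mathcal X$, $G$ and $\beta$ are fixed, while $T\to\infty$, $D/T^\beta\to\infty$ and $D/T^{1+\beta}\to0$.

Assumption 2 says exactly that $\sqrt T\ll\sqrt{DT^{1-\beta}}\ll T$. That is, the dynamics dominate the static term and the regret is still sublinear.

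## 4 Algorithm

Call $\psi$ a *smooth mirror map* if it is $C^2$ near $\mathcal X$ with positive definite Hessian. Let $B_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$. Proximal mirror descent takes $g_t\in\partial F_t(x_t)$ and sets
$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle g_t,x\rangle+H(x)+\frac1{\eta_t}B_\psi(x,x_t)\Big\}.\tag{1}$$
POG is the case $\psi=\frac12\|\cdot\|^2$. As in [1], the rates $\eta_t>0$ are an input, fixed before play.

The algorithm that improves on (1) keeps a distribution and plays its mean.

> **Algorithm 1: Regularized work function.**
>
> **Require:** an $L$-potential $\Phi$ with $\min\Phi=0$, and non-increasing rates $\eta_t$.
>
> Set $U_1=H$. For $t=1,\dots,T$:
> 1. Choose $\mu_t\in\mathcal P$ minimizing $J_t(\mu):=\int U_t\,d\mu+\Phi(\mu)/\eta_t$.
> 2. Play $x_t=\bar\mu_t$ and query $g_t\in\partial F_t(x_t)$.
> 3. Set $U_{t+1}(y)=H(y)+\min_{z\in\mathcal X}\{U_t(z)+\langle g_t,z\rangle+L\|y-z\|/\eta_t\}$.

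Each $U_t$ is $H$ plus a continuous function, so the minima exist by lower semicontinuity and compactness. The algorithm uses one subgradient per round. We do not claim that it is computationally efficient.

## 5 Theoretical results

We give the lower bounds first, then the matching upper bounds, and then compare the two coefficients. All proofs are in the Appendix.

### 5.1 Lower bounds on every domain

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $H=0$. For every algorithm $A$, possibly randomized, there is a fixed sequence of linear losses with*
$$\mathbb E\,\mathcal R_T^A\ge(1-o(1))\sqrt{2\kappa\,GDS_T}.$$
*The $o(1)$ term does not depend on $A$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $H=0$, and fix a smooth mirror map $\psi$. For every $x_1\in\mathcal X$ and all positive rates $\eta_1,\dots,\eta_T$, monotone or not, there is a sequence of linear losses on which (1) has*
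$$\mathcal R_T\ge(1-o(1))\sqrt{2r\,GDS_T}.$$
*The $o(1)$ term does not depend on $x_1$ or on the rates.*

- (**Insight.**) In Theorem 2, the adversary steers the iterate through the points where $\mathcal X$ touches its smallest enclosing ball. At each visit, the reference steps directly away from the iterate. These steps close into a loop, because the circumcenter is an average of the touching points. The loop can then be repeated.
- (**Novelty.**) Block constructions such as those in [1, 3] move the reference at fixed times. In Theorem 1 the reference moves at exit times of random walks, whose directions depend on earlier outcomes. This loses no constant on any domain.

### 5.2 Matching upper bounds

**Theorem 3.** *Let Assumption 1 hold, and take $\eta_t=\sigma t^{-\beta}$.*

*(a) With $\sigma^2=2L(D+\Delta T^\beta)/(GS_T)$, Algorithm 1 satisfies*
$$\mathcal R_T\le\sqrt{2LG(D+\Delta T^\beta)S_T}.$$

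*(b) With $\sigma^2=2r(D+2rT^\beta)/(GS_T)$ and $x_1\in\arg\min H$, POG satisfies*
$$\mathcal R_T\le\sqrt{2rG(D+2rT^\beta)S_T}.$$

Let $V_T=\sup_H\inf_A\sup_{\{F_t\}}\mathbb E\,\mathcal R^A_T$. Define $V_T^{\rm POG}$ in the same way, with $A$ restricted to POG with any initial point and any rates. Taking $L=\kappa$, Theorems 1–3 give both values.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$V_T\sim\sqrt{2\kappa\,GDS_T},\qquad V_T^{\rm POG}\sim\sqrt{2r\,GDS_T}.$$

### 5.3 When is proximal online gradient optimum?

**Theorem 4.**

*(a) For every domain, $\frac1{400}(r-\Delta/2)\le r-\kappa\le r-\Delta/2$.*

*(b) If $\mathcal X$ has two diameters with different midpoints, then $\Delta/2<\kappa<r$.*

*(c) For the probability simplex in $\mathbb R^d$ with $d\ge3$, we have $1/\sqrt2<\kappa\le17/20$, while $r=\sqrt{1-1/d}$.*

*(d) For the triangle with vertices $(\pm1,0)$ and $(0,11/10)$, we have $\kappa=\Delta/2=1$, while $r=221/220$.*

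Combining this with Corollary 1 and Jung's theorem shows how far the result of [1] can be improved.

**Corollary 2.** *Under Assumptions 1 and 2, $V_T^{\rm POG}/V_T\to\sqrt{r/\kappa}$. This limit equals $1$ if and only if $r=\Delta/2$. It is always below $2^{1/4}\approx1.19$, and it exceeds $1.08$ on the probability simplex in all sufficiently high dimensions.*

Part (b) applies, for example, to regular simplices of dimension at least two and to regular polygons with an odd number of sides. Suppose that $H=0$ and all gradients lie on one fixed line. The learner can then run POG on the projection of $\mathcal X$ to that line, with coefficient at most $\Delta/2$. So on these domains, no lower bound with collinear gradients is tight.

## 6 Conclusion

The minimax dynamic regret has coefficient $\kappa$, and POG has coefficient $r$. POG is as good as any mirror descent with a fixed smooth map, but it is minimax optimal only when the circumradius is half the diameter. We have no closed form for $\kappa$ on the equilateral triangle. We also leave open whether learning rates that depend on the observed losses can reach $\kappa$.

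## Appendix: Proofs

In the two lower bounds we rescale the losses so that $G=1$. For Theorem 1 we translate $\mathcal X$ so that $0\in\mathcal X$.

**Lemma 1.** *Let $0<L<\kappa$. There are an integer $n$ and maps $u_1,\dots,u_n:\{\pm1\}^n\to\mathcal X$ with the following property. Let $\xi$ be uniform on $\{\pm1\}^n$, write $u_i=u_i(\xi)$, set $u_0=u_{n+1}=0$, and define*
$$s_i=\mathbb E[\xi_iu_i\mid\xi_1,\dots,\xi_{i-1}],\qquad I=\sum_{i=1}^n\mathbb E\|s_i\|^2,\qquad C=\sum_{i=0}^n\mathbb E\|u_{i+1}-u_i\|.$$
*Then $I>2LC>0$.*

*Proof.* Let $\mu$ be finitely supported. A *scheme from $\mu$* consists of a uniform $\xi\in\{\pm1\}^n$, for some $n\ge1$, and random points $u_0,\dots,u_n\in\mathcal X$ with $u_0\sim\mu$. They are defined on a finite probability space and may be arbitrarily dependent. With $s_i$ as above, the payoff of the scheme is
$$\frac12\sum_{i=1}^n\mathbb E\|s_i\|^2-L\sum_{i=1}^n\mathbb E\|u_i-u_{i-1}\|.$$
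Let $\Psi(\mu)\in[0,\infty]$ be the supremum of the payoffs.

Replacing $u_0$ by an optimally coupled point gives $\Psi(\mu)\ge\Psi(\nu)-LW(\mu,\nu)$. So $\Psi$ is either infinite everywhere, or finite and $L$-Lipschitz. Suppose that it is finite.

Take schemes from $\mu_+$ and $\mu_-$. Pad them to equal length with independent signs and repeated points, which does not change their payoffs. Build a scheme from $(\mu_++\mu_-)/2$ as follows. Toss a new first sign, run the corresponding scheme, and use its starting point as both $u_0$ and $u_1$. Then $s_1=(\bar\mu_+-\bar\mu_-)/2$, and hence
$$\Psi\Big(\frac{\mu_++\mu_-}2\Big)\ge\frac{\Psi(\mu_+)+\Psi(\mu_-)}2+\frac18\|\bar\mu_+-\bar\mu_-\|^2 .$$
This says that $-\Psi(\mu)-\frac12\|\bar\mu\|^2$ is midpoint convex. Being continuous, it is convex. So $-\Psi$ extends to an $L$-potential on $\mathcal P$, which contradicts $L<\kappa$.

Therefore $\Psi(\delta_0)=\infty$. Choose a scheme from $\delta_0$ with payoff above $L\Delta$, and append $u_{n+1}=0$. Then $I>2LC$. Replacing each $u_i$ by $\mathbb E[u_i\mid\xi]\in\mathcal X$ preserves $s_i$ and does not increase $C$. Finally, $C=0$ would force $I=0$, so $C>0$. ∎

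**Lemma 2.** *Let $0<L<\kappa$. There is a constant $K$ such that the following holds for every integer $N$ and every $P\in[K,N/K]$. There are random vectors $g_1,\dots,g_N$ with $\|g_t\|\le1$ and $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=0$, and random points $y_1,\dots,y_N\in\mathcal X$, such that*
$$\|y_1\|+\sum_{t<N}\|y_{t+1}-y_t\|+\|y_N\|\le P\ \text{ surely},\qquad-\mathbb E\sum_{t=1}^N\langle g_t,y_t\rangle\ge\sqrt{2LNP}.$$

*Proof.* Fix the maps of Lemma 1, and fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2I/C>2L$. Put
$$m=\lfloor(1-\varepsilon)P/C\rfloor,\qquad\lambda^2=(1-\varepsilon)N/(mI).$$
As $K\to\infty$, both $m$ and $\lambda$ tend to infinity, uniformly in $N$ and $P$. The asymptotic notation below refers to this limit.

A *cycle* has $n$ phases, and phase $i$ generates $\xi_i$. When it starts, $s_i$ is already determined.

- If $s_i=0$, draw $\xi_i$ uniformly and use no rounds.
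- Otherwise let $k_i=\lceil\lambda\|s_i\|\rceil$. Play $g_t=-\zeta_ts_i/\|s_i\|$ with fresh uniform signs $\zeta_t$, until their sum in this phase reaches $\pm k_i$. Let $\xi_i$ be the sign of that sum.

The resulting $\xi$ is uniform. During phase $i$ the reference is $u_i(\xi)$, chosen in hindsight.

The exit time of a simple random walk from $(-k,k)$ has mean $k^2$ and second moment $O(k^4)$. So the duration of a cycle has mean $(1+o(1))\lambda^2I$ and variance $O(\lambda^4)$. Its movement $\sum_{i=0}^n\|u_{i+1}-u_i\|$ is bounded and has mean $C$. Its gain $-\sum_t\langle g_t,y_t\rangle$ equals
$$Z=\sum_{i:\,s_i\ne0}k_i\,\xi_i\,\langle s_i/\|s_i\|,u_i\rangle .$$
Thus $|Z|=O(\lambda)$. Conditioning the $i$-th term on $\xi_1,\dots,\xi_{i-1}$ gives $\mathbb EZ\ge\lambda I$.

Run $m$ independent cycles. Truncate the gradients at round $N$, or pad them with zeros. Each $g_t$ is conditionally symmetric, so it has conditional mean zero. By Chebyshev's inequality, with probability $1-o(1)$ the total duration is at most $N$ and the total movement is at most $P$. On that event use the references above, followed by $0$. Otherwise use $y_t\equiv0$.

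The path constraint always holds. The expected gain is at least
$$m\lambda I-o(m\lambda)=(1-o(1))(1-\varepsilon)\sqrt{NPI/C},$$
which exceeds $\sqrt{2LNP}$ when $K$ is large. ∎

**Proof of Theorem 1.** Fix $0<L<\kappa$ and an integer $M$. Use $M$ consecutive blocks of $N=\lfloor T/M\rfloor$ rounds, followed by zero losses and reference $0$. Put
$$w_j=(jN)^\beta,\qquad P_j=\frac{Dw_j^{-2}}{\sum_{i\le M}w_i^{-1}}.$$
Each $P_j$ has order $D/T^\beta$, so $P_j\to\infty$ and $P_j/N\to0$. Apply Lemma 2 independently in each block, with budget $P_j$ in block $j$.

Split each move between blocks at the point $0$. Every move charged to block $j$ has weight at most $w_j$, and $\sum_jw_jP_j=D$. So the reference sequence is feasible.

With $F_t(x)=\langle g_t,x\rangle$, every algorithm has expected loss zero. Hence its expected regret is at least
$$\sum_{j\le M}\sqrt{2LNP_j}=\Big(2LD\,N^{1-\beta}\sum_{j\le M}j^{-\beta}\Big)^{1/2},$$
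and some fixed loss sequence achieves this bound. The ratio of $N^{1-\beta}\sum_{j\le M}j^{-\beta}$ to $S_T$ tends to $1$ as first $T\to\infty$ and then $M\to\infty$. Letting $L\uparrow\kappa$ finishes the proof. ∎

**Proof of Theorem 2.** Work in the affine hull of $\mathcal X$, with the circumcenter at $0$. Rescale $\psi$ and the rates so that the smallest eigenvalue of $\nabla^2\psi$ over $\mathcal X$ is $1$. Let $\Lambda$ be the largest eigenvalue.

We use two properties of (1). First, $\|x_{t+1}-x_t\|\le\eta_t\|g_t\|$. Second, for $x'\in\mathcal X$,
$$g_t=(\nabla\psi(x_t)-\nabla\psi(x'))/\eta_t\quad\Longrightarrow\quad x_{t+1}=x'.\tag{2}$$
The algorithm is deterministic, so losses defined from its iterates can be fixed in advance.

*The loop.* Fix $\varepsilon\in(0,1/4)$. Choose $a_1,\dots,a_n\in\mathcal X$ of norm $r$ and weights $\alpha_i>0$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_ia_i=0$. By continuity of the Hessian, there is a short segment $\Sigma\subset\mathcal X$, with unit direction $v$, on which $\|\nabla^2\psi\,v\|\le1+\varepsilon$.

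Let $X(s)$ be a closed polygonal curve in $\mathcal X$ that visits $a_1,\dots,a_n$ in order and then runs back and forth along $\Sigma$. Parametrize it periodically so that $\Theta(s):=\nabla\psi(X(s))$ has unit speed, and let $\ell$ be the period. Use so many passes along $\Sigma$ that they fill more than a fraction $1-\varepsilon$ of the period.

Let $Y(s)$ be the $\ell$-periodic step function that takes the value $\sum_{j>i}\alpha_ja_j$ after the visit to $a_i$. It lies in $\mathcal X$, jumps by $-\alpha_ia_i$ at that visit, and has variation $r$ per period. Integration by parts and strong convexity give
$$\int_0^\ell\langle\Theta',Y\rangle\,ds=\sum_i\alpha_i\langle\nabla\psi(a_i)-\nabla\psi(0),a_i\rangle\ge r^2.\tag{3}$$

Let $s$ be uniform modulo $\ell$, and put $g=(\Theta(s)-\Theta(s+\eta))/\eta$. Then $\|g\|\le1$. We claim that there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$,
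$$\mathbb E\langle g,X(s)\rangle\ge(1-\varepsilon)^3\frac\eta2,\qquad-\mathbb E\langle g,Y(s)\rangle\ge(1-\varepsilon)\frac{r^2}\ell.\tag{4}$$
The second inequality follows from (3) by dominated convergence. For the first, let $\phi=\langle\Theta,X\rangle-\psi(X)$. Then
$$\eta\langle g,X(s)\rangle=B_\psi(X(s),X(s+\eta))+\phi(s)-\phi(s+\eta).$$
The last two terms cancel in expectation, and the divergence is nonnegative. For small $\eta$, with probability at least $1-\varepsilon$ the interval $[s,s+\eta]$ lies within one pass along $\Sigma$. There $X$ has speed at least $1-\varepsilon$, so the divergence is at least $(1-\varepsilon)^2\eta^2/2$. This proves (4).

None of these choices depends on $T$ or on the rates. Put $P=D/T^\beta$, so that the claimed bound has order $\sqrt{TP}$. Fix a diameter with midpoint $m$ and unit direction $e$. There are three cases.

*Case 1: at least $\varepsilon T$ rates exceed $\eta_0$.* In every round choose $g_t=\pm e$ with $\langle g_t,x_t-m\rangle\ge0$. The regret in round $t$ against the fixed point $m$ is $z_t=|\langle e,x_t-m\rangle|$.

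One endpoint $b$ of the diameter satisfies $\langle g_t,b-x_t\rangle\le-\Delta/2$. If $\eta_t>\eta_0$, testing (1) at $x_t+\tau(b-x_t)$ gives
$$\langle g_t,x_{t+1}-x_t\rangle\le-\frac{\tau\Delta}2+\frac{\tau^2\Lambda\Delta^2}{2\eta_0}.$$
For a small fixed $\tau$, the right side is a negative constant $-c$. So $z_t+z_{t+1}\ge c$ in these rounds, and the regret is $\Omega(T)\gg\sqrt{TP}$.

*Case 2: at least $\varepsilon T$ rates are below $T^{-1/2}$.* Arrange these rounds, in order, into groups of $k=\lfloor\Delta\sqrt T/4\rfloor$. Use $\min\{\lfloor\varepsilon T/k\rfloor,\lfloor P/\Delta\rfloor\}$ groups, and give zero loss in all other rounds.

At the start of a group, choose $g=\pm e$ with $\langle g,x_t-m\rangle\ge0$. Use this gradient and the reference $m-\Delta g/2$ throughout the group. The iterate moves at most $\Delta/4$ within the group, so each of its rounds has regret at least $\Delta/4$. The references are feasible, and the regret is $\Omega(\min\{T,P\sqrt T\})\gg\sqrt{TP}$.

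*Case 3: at least $(1-2\varepsilon)T$ rates lie in $[T^{-1/2},\eta_0]$.* Give zero loss in all other rounds. Draw $s_0$ uniformly modulo $\ell$. By (2), the first $\lceil\Lambda\Delta\sqrt T\rceil$ of these rounds suffice to move the iterate to $X(s_0)$ in equal steps, with $\|g_t\|\le1$. They contribute at least $-O(\sqrt T)$ to the regret.

Let $\mathcal G$ consist of the rest of these rounds, and put
$$s_t=s_0+\sum_{k\in\mathcal G,\,k<t}\eta_k,\qquad E=\sum_{t\in\mathcal G}\eta_t=\Omega(\sqrt T).$$
For $t\in\mathcal G$ take $g_t=(\Theta(s_t)-\Theta(s_t+\eta_t))/\eta_t$. By (2), $x_t=X(s_t)$ for all $t\in\mathcal G$. Each $s_t$ is uniform modulo $\ell$.

Define the references by
$$y_t=\frac\rho{w_t}Y(s_t),\qquad w_t=\max\{t,\varepsilon T\}^\beta,\qquad\rho=\min\Big\{w_1,\ \frac{(1-\varepsilon)D\ell}{rE}\Big\}.$$
They lie in $\mathcal X$, because $0\in\mathcal X$ and $\rho\le w_t$. They are feasible for large $T$, since
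$$\begin{aligned}\sum_{t<T}t^\beta\|y_{t+1}-y_t\|&\le\rho\sum_{t<T}\|Y(s_{t+1})-Y(s_t)\|+\rho r\sum_{t<T}\Big(1-\frac{w_t}{w_{t+1}}\Big)\\&\le\rho r\Big(\frac E\ell+1+\ln\frac1\varepsilon\Big)\le D.\end{aligned}$$

Write $S'=\sum_{t\in\mathcal G}1/w_t$. By (4), the expected regret is at least
$$(1-\varepsilon)^3\frac E2+(1-\varepsilon)\frac{\rho r^2S'}\ell-O(\sqrt T).$$
If $\rho=w_1$, this is $\Omega(T)$, because $w_1/w_t\ge\varepsilon^\beta$. Otherwise it is at least
$$(1-\varepsilon)^3\Big(\frac E2+\frac{rDS'}E\Big)-O(\sqrt T)\ge(1-\varepsilon)^3\sqrt{2rDS'}-O(\sqrt T).$$
For large $T$, the set $\mathcal G$ omits at most $3\varepsilon T$ rounds. Hence
$$S'\ge\sum_{3\varepsilon T<t\le T}t^{-\beta}=\big(1-(3\varepsilon)^{1-\beta}-o(1)\big)S_T.$$
Some value of $s_0$ achieves at least the expected regret. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** (a) Let $m_t=J_t(\mu_t)$ and $m_t'=\inf_\nu\{J_t(\nu)+\langle g_t,\bar\nu\rangle\}$. By (P1), for $0<s<1$,
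$$m_t\le J_t((1-s)\mu_t+s\nu)\le(1-s)m_t+sJ_t(\nu)-\frac{s(1-s)}{2\eta_t}\|\bar\nu-x_t\|^2.$$
Subtracting $m_t$, dividing by $s$ and letting $s\downarrow0$ gives $J_t(\nu)\ge m_t+\|\bar\nu-x_t\|^2/(2\eta_t)$. Therefore
$$m_t'\ge m_t+\langle g_t,x_t\rangle-\eta_tG/2.\tag{5}$$

Next let $\mu$ be finitely supported. Move each atom $y$ to a minimizer $z$ in Step 3, and call the resulting measure $\nu$. By (P2),
$$\int(U_{t+1}-H)\,d\mu+\frac{\Phi(\mu)}{\eta_t}\ge\int U_t\,d\nu+\langle g_t,\bar\nu\rangle+\frac{LW(\mu,\nu)+\Phi(\mu)}{\eta_t}\ge m_t'.$$
The left side is continuous in $\mu$, so it is at least $m_t'$ on all of $\mathcal P$. Apply this to $\mu_{t+1}$, and use $\Phi\ge0$, $\eta_{t+1}\le\eta_t$ and Jensen's inequality. We get
$$m_{t+1}\ge m_t'+H(x_{t+1}).\tag{6}$$
Likewise $m_1\ge H(x_1)$.

Finally, test $m_T'$ at $\delta_{y_T}$ and unroll Step 3 along any reference sequence. Since $\Phi\le L\Delta$,
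$$m_T'\le\sum_{t\le T}\big(\langle g_t,y_t\rangle+H(y_t)\big)+L\sum_{t<T}\frac{\|y_{t+1}-y_t\|}{\eta_t}+\frac{L\Delta}{\eta_T}.\tag{7}$$
Combining (5)–(7) with the convexity of $F_t$ gives $\mathcal R_T\le\sigma GS_T/2+L(D+\Delta T^\beta)/\sigma$. The stated $\sigma$ gives the bound.

(b) Lemma 3 of [1] states that, for any positive rates and any feasible reference sequence, POG satisfies
$$\sum_{t\le T}\big(F_t(x_t)+H(x_{t+1})-f_t(y_t)\big)\le\sum_{t\le T}\frac{\|y_t-x_t\|^2-\|y_t-x_{t+1}\|^2}{2\eta_t}+\sum_{t\le T}\frac{\eta_t}2\|g_t\|^2.$$
Since $H(x_1)\le H(x_{T+1})$, the left side is at least the regret against $\{y_t\}$.

Place the circumcenter at $0$ and set $y_{T+1}=y_T$. Let
$$Q_t=\tfrac12\|x_t\|^2-\langle x_t,y_t\rangle+\tfrac12r^2\in[0,2r^2].$$
Then $\frac12(\|y_t-x_t\|^2-\|y_t-x_{t+1}\|^2)\le Q_t-Q_{t+1}+r\|y_{t+1}-y_t\|$. Summation by parts gives $\mathcal R_T\le\sigma GS_T/2+r(D+2rT^\beta)/\sigma$, and the stated $\sigma$ gives the bound. ∎

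**Lemma 3.** *Let $\gamma_a(y)$ be jointly continuous in $y\in\mathcal X$ and in an index $a$ from a compact set. Suppose that, whenever $a$ maximizes $\int\gamma_a\,d\mu$, the function $y\mapsto\langle\bar\mu,y\rangle+\gamma_a(y)$ is $L$-Lipschitz on $\mathcal X$. Then $\kappa\le L$.*

*Proof.* The function $\Phi(\mu)=\frac12\|\bar\mu\|^2+\max_a\int\gamma_a\,d\mu$ satisfies (P1). If $a$ is a maximizer for $\mu$, then
$$\Phi(\mu)-\Phi(\nu)\le\int\big(\langle\bar\mu,y\rangle+\gamma_a(y)\big)\,d(\mu-\nu)(y)\le LW(\mu,\nu).$$
This gives (P2). ∎

**Lemma 4.** *Always $\kappa\ge\Delta/2$. Moreover, let $\Phi$ be a $(\Delta/2)$-potential, and let $[a,b]$ be a diameter with midpoint $m$. Then for all $\nu\in\mathcal P$,*
$$\Phi(\nu)\ge\Phi\Big(\frac{\delta_a+\delta_b}2\Big)+\frac12\|\bar\nu-m\|^2.$$

*Proof.* Let $\Phi$ be an $L$-potential. Put $\mu_s=(1-s)\delta_a+s\delta_b$ and $\Gamma(\mu)=\Phi(\mu)-\frac12\|\bar\mu-m\|^2$. The function $\Gamma$ is convex and Lipschitz. By (P2),
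$$\Phi(\mu_s)=\Gamma(\mu_s)+\frac{\Delta^2}2\Big(s-\frac12\Big)^2$$
is $L\Delta$-Lipschitz in $s$. So the convex function $s\mapsto\Gamma(\mu_s)$ has slope at least $\Delta^2/2-L\Delta$ at $0$, and at most $L\Delta-\Delta^2/2$ at $1$. This forces $L\ge\Delta/2$.

Now let $L=\Delta/2$. Then $\Gamma(\mu_s)$ is constant, and we normalize it to $0$. We must show that $\Gamma\ge0$. For $0<s<1$, define the finite directional derivative
$$\chi_s(\nu)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\Gamma\Big(\frac{\mu_s+\varepsilon\nu}{1+\varepsilon}\Big).$$
Convexity gives $\Gamma(\nu)\ge\chi_s(\nu)$, so it suffices to show that $\chi_s=0$.

*The derivative does not depend on $s$.* Given $s,s'\in(0,1)$, write $\mu_s=\theta\mu_{s'}+(1-\theta)\mu_{s''}$ with $\theta\in(0,1)$ and $s''\in[0,1]$. Then
$$\frac{\mu_s+\theta\varepsilon\nu}{1+\theta\varepsilon}=\frac{\theta(1+\varepsilon)}{1+\theta\varepsilon}\cdot\frac{\mu_{s'}+\varepsilon\nu}{1+\varepsilon}+\frac{1-\theta}{1+\theta\varepsilon}\,\mu_{s''}.$$
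Convexity gives $\chi_s\le\chi_{s'}$, and equality follows by symmetry. Write $\chi$ for the common function. Note that $\chi(\delta_a)=0$.

*The derivative vanishes.* Apply (P2) to the perturbations of $\mu_s$ by $\nu$ and by $\nu'$, and let $\varepsilon\downarrow0$. This gives
$$|\chi(\nu)-\chi(\nu')+\langle\bar\mu_s-m,\bar\nu-\bar\nu'\rangle|\le\frac\Delta2W(\nu,\nu').$$
Let $e=(b-a)/\Delta$. Taking both limits $s\to0$ and $s\to1$ yields
$$|\chi(\nu)-\chi(\nu')|\le\frac\Delta2\Big(W(\nu,\nu')-|\langle e,\bar\nu-\bar\nu'\rangle|\Big).\tag{8}$$

We approach $\nu$ from $\delta_a$ by a zigzag whose steps are almost parallel to $e$. Fix $\tau\in(0,1)$ and an even $n$. For $0\le j\le n$ let $\tau_j=j\tau/n$, and let $c_j=a$ for even $j$ and $c_j=b$ for odd $j$. Let $\nu_j$ be the image of $\nu$ under $y\mapsto\tau_jy+(1-\tau_j)c_j$. From step $j$ to step $j+1$, the image of $y$ moves by
$$z=(-1)^j(1-\tau_j)\Delta e+\frac\tau n(y-c_{j+1}).$$
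Since $1-\tau_j\ge1-\tau>0$, we have $\|z\|-(-1)^j\langle e,z\rangle=O(n^{-2})$, uniformly in $y$ and $j$. Summing (8) over the steps gives $|\chi(\nu_n)-\chi(\nu_0)|=O(1/n)$.

Here $\nu_0=\delta_a$, and $\nu_n$ is the same measure for every even $n$. So $\chi(\nu_n)=0$. As $\tau\uparrow1$ this measure converges to $\nu$, and (8) gives $\chi(\nu)=0$. ∎

**Proof of Theorem 4.** (a) The right inequality is Lemma 4. For the left one, normalize so that the circumcenter is $0$ and $r=1$. Put $\omega=1-\Delta/2$. We may assume $\omega>0$, and Jung's theorem gives $\omega<0.3$. Let $\tau=\sqrt{\omega/600}$, so that $\tau^2<1/2000$.

For a unit vector $a$, let $h(a)=\max_{y\in\mathcal X}\langle a,y\rangle$, and let $\Pi_a$ be the orthogonal projection onto $a^\perp$. Note that $h(a)\le1$ and $h(a)+h(-a)\le\Delta$. We apply Lemma 3 to
$$\gamma_a(y)=\frac{h(a)}{16}-4\tau^2\langle a,y\rangle-\tau\|\Pi_ay\|,\qquad\|a\|=1.$$

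Fix $\mu$ and a maximizer $a$. Write
$$p=\bar\mu,\qquad u=\langle a,p\rangle,\qquad v=\|\Pi_ap\|,\qquad q=\sqrt{1-\|p\|^2},$$
so that $u^2+v^2+q^2=1$. The squared Lipschitz constant of $\langle p,\cdot\rangle+\gamma_a$ is at most
$$N:=(u-4\tau^2)^2+(v+\tau)^2.$$

First compare $a$ with a unit vector $b$ such that $p=\|p\|b$. We have $h(b)\ge\|p\|\ge1-q^2$. Jensen's inequality gives
$$\int\|\Pi_ay\|\,d\mu\ge v,\qquad\int\|\Pi_by\|\,d\mu\le\Big(1-\int\langle b,y\rangle^2d\mu\Big)^{1/2}\le q.$$
So $\int\gamma_a\,d\mu\ge\int\gamma_b\,d\mu$ implies
$$\tau v\le\tau q+\frac{q^2}{16}+4\tau^2(1-u).\tag{9}$$
Expanding $N$ and using (9), we obtain
$$N\le1-\frac78q^2+2\tau q+\tau^2(9-16u+16\tau^2).\tag{10}$$

If $q\ge8\tau$, then (10) gives $N\le1-40\tau^2+26\tau^2\le1-3\tau^2$.

If $q<8\tau$, then (9) gives $v\le20\tau$, and so
$$u^2\ge1-464\tau^2>(7/8)^2.\tag{11}$$
To find the sign of $u$, compare $a$ with $-a$. This gives $h(a)-h(-a)\ge128\tau^2u\ge-128\tau^2$. On the other hand, $h(-a)\ge-u$, so
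$$h(a)-h(-a)\le\Delta-2h(-a)\le2-2\omega+2u.$$
Hence $u\ge-1+\omega-64\tau^2=-1+536\tau^2$. A negative $u$ would satisfy $u^2\le|u|\le1-536\tau^2$, contradicting (11). So $u>7/8$, and (10) gives
$$N\le1+\tau^2\Big(\frac87+9-14+16\tau^2\Big)\le1-3\tau^2.$$

In both cases $\sqrt N\le1-\frac32\tau^2=1-\omega/400$. Lemma 3 proves (a).

(b) Suppose that $\kappa=\Delta/2$, and take a $\kappa$-potential $\Phi$. Let $\mu$ and $\mu'$ be uniform on the endpoints of the two diameters, whose midpoints are $m\ne m'$. Lemma 4 gives both
$$\Phi(\mu')\ge\Phi(\mu)+\tfrac12\|m-m'\|^2\quad\text{and}\quad\Phi(\mu)\ge\Phi(\mu')+\tfrac12\|m-m'\|^2,$$
which is impossible. So $\kappa>\Delta/2$. Then $r>\Delta/2$, and (a) gives $\kappa<r$.

(c) Every edge of the simplex is a diameter, of length $\sqrt2$, so the lower bound follows from (b). For the upper bound, let $y_{-j}$ be $y$ with coordinate $j$ deleted. Apply Lemma 3 to
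$$\gamma_0=0,\qquad\gamma_j(y)=\frac{11}{40}-\frac14y_j-\frac25\|y_{-j}\|\quad(1\le j\le d).$$
Write $p=\bar\mu$, and note that $\|p_{-j}\|\le\int\|y_{-j}\|\,d\mu\le1-p_j$.

If $0$ is a maximizer, then $\frac{11}{40}\le\frac14p_j+\frac25(1-p_j)$ for all $j$. So every $p_j$ is at most $5/6$, and $\|p\|^2\le(5/6)^2+(1/6)^2<(17/20)^2$.

If $j\ge1$ is a maximizer, put $u=p_j$ and $v=\|p_{-j}\|$. Then $u+v\le1$ and $\frac14u+\frac25v\le\frac{11}{40}$. So $(u,v)$ lies in the polygon with vertices
$$(0,0),\quad(1,0),\quad(5/6,1/6),\quad(0,11/16).$$
Since $\langle p_{-j},y_{-j}\rangle\ge0$, the squared gradient norm of $\langle p,\cdot\rangle+\gamma_j$ on the relative interior of the simplex is at most $(u-\frac14)^2+v^2+\frac4{25}$. This convex function is at most $(17/20)^2$ at all four vertices. Hence $\kappa\le17/20$.

(d) The triangle is acute, with $\Delta=2$ and $r=(1+1.1^2)/2.2=221/220$. Apply Lemma 3 to
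$$\gamma_0=0,\qquad\gamma_1(y)=0.18-0.3|y_1|-0.15y_2.$$
Put $p=\bar\mu$, $u=|p_1|$ and $v=p_2$. Then $u\le\int|y_1|\,d\mu\le1-v/1.1$.

If $0$ is a maximizer, then $v\le44/45$. So $(u,v)$ lies in the polygon with vertices $(0,0)$, $(1,0)$, $(1/9,44/45)$ and $(0,44/45)$. There $u^2+v^2\le1$.

If $1$ is a maximizer, then $2u+v\le1.2$. So $(u,v)$ lies in the polygon with vertices $(0,0)$, $(0.6,0)$, $(1/9,44/45)$ and $(0,1.1)$. There the squared Lipschitz constant is at most $(u+0.3)^2+(v-0.15)^2\le1$.

Thus $\kappa\le1$, and Lemma 4 gives equality. ∎
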